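\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\step}[2]{\medskip\noindent\textit{\underline{Step #1}: #2.}}
\numberwithin{equation}{section}

\subjclass[2020]{35Q89, 35Q84, 49N80, 41A25, 34A12}
\keywords{Mean Field Games; vanishing viscosity; optimal rate; rough coupling; selection principle.}

\begin{document}

\title[Vanishing viscosity for MFGs with non-regularizing coupling]{On the optimal vanishing viscosity rate for Mean Field Games with rough translation-invariant monotone coupling}
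\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the vanishing viscosity limit of Mean Field Games on the torus, with a uniformly convex Hamiltonian of quadratic growth, when the coupling has no regularizing effect. The coupling may be any monotone translation-invariant operator that is bounded below and satisfies a mild integrability condition, plus a bounded monotone term with Laplacian bounded above. For initial densities in $W^{2,\infty}$ we prove that the first-order game has at most one equilibrium, that the trajectories of viscous equilibria approach it at rate $\sqrt\e$ in probability, and that $W_1(m_\e,m)\le C|\log\e|^{-1}$ and $W_2(m_\e,m)\le C|\log\e|^{-1/2}$. Neither continuity nor strict monotonicity of the coupling is used. In dimension $d\ge2$ both Wasserstein rates are optimal: they are attained, along a sequence, by a single game whose time-dependent coupling is bounded in $C^{1,\alpha}$ for every $\alpha<1$. For $H=|p|^2/2$, uniqueness and convergence hold for all bounded initial densities. Finally, without the structural assumption, monotonicity and a $C^{1,\alpha}$ bound do not guarantee convergence.
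\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the limit $\e\to0$ in the Mean Field Games (MFG) system of Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC},
\begin{equation}\label{mfg}\tag{$\e$-MFG}
\begin{cases}
-\partial_tu_\e-\e\Delta u_\e+H(x,Du_\e)=F[t,m_\e(t)]&\text{in }Q_T:=(0,T)\times\T^d,\\
\partial_tm_\e-\e\Delta m_\e-\dive(m_\e D_pH(x,Du_\e))=0&\text{in }Q_T,\\
u_\e(T)=G[m_\e(T)],\qquad m_\e(0)=m_0&\text{in }\T^d.
\end{cases}
\end{equation}
Here $u_\e$ is the value function of a typical player and $m_\e(t)$ is the law of her position $X^\e_t$. Throughout, $m_0$ is a bounded probability density, and $H\in C^2(\T^d\times\R^d)$ satisfies, for some $C_H$ and $0<\theta\le\Theta$,
\begin{equation}\label{H}\tag{H}
|D_xH|+|D^2_{xx}H|\le C_H(1+|p|^2),\quad |D^2_{px}H|\le C_H(1+|p|),\quad \theta\,\mathbb I_d\le D^2_{pp}H\le\Theta\,\mathbb I_d .
\end{equation}
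We ask whether vanishing noise selects a limit, and how fast, when $F$ and $G$ are neither regularizing nor strictly monotone.

\subsection{Well-posedness: known results}
Uniqueness for the monotone first-order system is classically obtained in two ways. If $F$ and $G$ are bounded in $W^{2,\infty}$, then $u$ is semiconcave and almost every player has a single optimal trajectory \cite{CP}. If the coupling is local and strictly increasing, then $m$ is the minimizer of a strictly convex functional \cite{CGPT}, and the players are described by a measure on paths \cite{OPS}. For a coupling that is merely monotone and not smooth, neither argument determines $m$. The drift $-D_pH(x,Du)$ then has no known one-sided Lipschitz bound, and there is no bound on its divergence.

\subsection{The vanishing viscosity limit}
For a single uniformly convex Hamilton--Jacobi equation with semiconcave data, the optimal rate is $\e|\log\e|$ \cite{CD,CiG}. For MFGs, Tang and Zhang \cite{TZ} obtained algebraic rates for the density when the coupling is local and coercive, and for the value function when it is regularizing. Yu, Du and Tang \cite{YDT} treated non-separable Hamiltonians through the stability of forward-backward SDEs.

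Our starting point is the work of Ciampa and Goffi \cite{CG}. For couplings bounded in $W^{2,\infty}$ that satisfy a quantitative form of monotonicity, they obtain $\|u_\e-u\|_\infty\le C\sqrt\e$. Assuming also that $u_\e$ is bounded in $L^\infty_tW^{2,\infty}_x$, they compare the stochastic and the deterministic flow by Gronwall's lemma and obtain $W_2(m_\e,m)\le C\e^{1/8}$. They also discuss vanishing viscosity as a selection principle, and recall how sensitive it is to regularity in the linear theory. There, Sobolev drifts with controlled divergence give logarithmic rates \cite{CDL,BN,BCC}, while selection can fail for H\"older drifts \cite{CCS,GGS}.

We show that for MFGs a symmetry can replace regularity. If a monotone coupling commutes with translations, as any interaction depending only on relative positions does, then the flows can be compared with no smoothness of the coupling.

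\subsection{Main contributions}
We work with the \emph{admissible} couplings of Definition \ref{def:adm}. They include all monotone translation-invariant couplings satisfying a lower bound and an integrability condition. They also include all monotone couplings bounded in $W^{2,\infty}$, and sums of the two kinds.
\begin{itemize}
\item If $m_0\in W^{2,\infty}$, the first-order game has at most one equilibrium $X$, and $X$ is a function of the initial position. Every viscous equilibrium with $X^\e_0=X_0$ satisfies
\[
\PP\Big(\sup_{t\le T}|X^\e_t-X_t|>R\sqrt\e\Big)\le\frac C{\log R}\qquad(R\ge2).
\]
In particular $W_1(m_\e,m)\le C|\log\e|^{-1}$ and $W_2(m_\e,m)\le C|\log\e|^{-1/2}$; see Theorem \ref{main}. For the couplings of \cite{CG} this holds for $m_0\in L^\infty$, without their quantitative monotonicity and without their $W^{2,\infty}$ bound on $u_\e$.
\item If $H=|p|^2/2$, uniqueness and convergence in probability hold for all admissible couplings and all $m_0\in L^\infty$, with no rate claimed; see Theorem \ref{rough}.
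\item If $d\ge2$, both Wasserstein rates are optimal. They are attained along a sequence by one game with smooth $m_0$ and a continuous, time-dependent, monotone, translation-invariant coupling that is bounded in $C^{1,\alpha}$ for all $\alpha<1$; see Theorem \ref{sharp}.
\item Admissibility cannot be replaced by monotonicity and a $C^{1,\alpha}$ bound. For every $\alpha<1$ there is such a coupling for which $m_\e$ has no limit; see Theorem \ref{nosel}.
\end{itemize}
Equilibria are known to exist for continuous couplings and for standard local ones (Remark \ref{rem:ex}). For other couplings our estimates apply to whichever equilibria exist. We do not claim that the logarithmic rates are optimal in the smaller classes studied in \cite{CG,TZ}.

The proof combines two ingredients. The first is the Lasry--Lions computation, applied to one equilibrium and a random translate of another. Comparison with translates is the method of Prosinski--Santambrogio \cite{PS} and Graber--M\'esz\'aros \cite{GM} for Sobolev estimates with local couplings, and the use of $m_0\in W^{2,\infty}$ comes from \cite{GM}. It controls the increments of the drift only against $m$, which may vanish or concentrate, so the maximal function estimate of Crippa--De Lellis \cite{CDL} does not apply. The second ingredient replaces that estimate by a count of the dyadic scales that two separating trajectories must cross. A related averaging over scales appears in \cite{BJ}.

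\section{Preliminaries}
We write $\langle\phi,\mu\rangle=\int\phi\de\mu$. The Wasserstein distances $W_1,W_2$ on $\Pb(\T^d)$ satisfy $W_2^2\le\sqrt d\,W_1$. We let $\eta_s(h)=(4\pi s)^{-d/2}e^{-|h|^2/4s}$ and $P_s=e^{s\Delta}=\eta_s*{}$. Paths on $\T^d$ are lifted to $\R^d$.

Let $L(x,a)=\sup_p\{-a\cdot p-H(x,p)\}$, and let $\pi(x,a)$ be the maximizer, so that $D_pH(x,\pi)=-a$. By \eqref{H} we have $H\ge-C$ and $|\pi|\le C(1+|a|)$. Differentiating the identities $D_pH(x,\pi)=-a$ and $D_xL=-D_xH(x,\pi)$, we find
\begin{equation}\label{L1}
|D_a\pi|\le C,\qquad |D_x\pi|\le C(1+|a|),\qquad |D_xL|+|D^2_{xx}L|\le C(1+|a|^2).
\end{equation}
The upper bound on $D^2_{pp}H$ gives
\begin{equation}\label{L2}
L(x,a)+H(x,p)+a\cdot p\ge\frac1{2\Theta}|a+D_pH(x,p)|^2 ,
\end{equation}
and in particular $L\ge c|a|^2-C$.

A \emph{coupling} is a map $\Phi$, defined on a subset of $\Pb(\T^d)$, whose values are Borel functions $\Phi[\mu]:\T^d\to[0,\infty]$ with $\langle\Phi[\mu],\mu\rangle<\infty$. Adding a constant does not affect the game, so nonnegativity only amounts to a lower bound. The coupling is \emph{monotone} if
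\[
\langle\Phi[\mu],\nu\rangle+\langle\Phi[\nu],\mu\rangle\le\langle\Phi[\mu],\mu\rangle+\langle\Phi[\nu],\nu\rangle .
\]
It is \emph{translation-invariant} if its domain is invariant and $\Phi[\tau_h\mu]=\tau_h\Phi[\mu]$ for all translations $\tau_h$.

\begin{defn}\label{def:adm}
Fix $q>1$ and $K\ge T\max|H(\cdot,0)|$. A coupling $\Phi$ is \emph{admissible} if, for all $\mu,\nu$ in its domain and all $s>0$,
\begin{gather}
\|\Phi[\mu]\|_{L^q}^q\le K\big(1+\langle\Phi[\mu],\mu\rangle\big),\tag{A1}\label{A1}\\
\langle\Phi[\mu],P_s\nu-\mu\rangle+\langle\Phi[\nu],P_s\mu-\nu\rangle\le Ks\big(1+\langle\Phi[\mu],\mu\rangle+\langle\Phi[\nu],\nu\rangle\big).\tag{A2}\label{A2}
\end{gather}
\end{defn}

\begin{prop}\label{ex}
The following couplings are admissible, for suitable $q$ and $K$:
\begin{enumerate}[(a)]
\item monotone translation-invariant couplings satisfying \eqref{A1};
\item monotone couplings, bounded in $C(\T^d)$, with $\Delta\Phi[\mu]\le C$ in distributions;
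\item finite sums of admissible couplings.
\end{enumerate}
\end{prop}
\begin{proof}
For (a), monotonicity applied to $\mu$ and $\tau_h\nu$ gives
\[
\langle\Phi[\mu],\tau_h\nu\rangle+\langle\Phi[\nu],\tau_{-h}\mu\rangle\le\langle\Phi[\mu],\mu\rangle+\langle\Phi[\nu],\nu\rangle,
\]
and we integrate against $\eta_s(h)$. For (b), use $P_s\Phi[\mu]\le\Phi[\mu]+Cs$. For (c), take the smallest exponent $q$.
\end{proof}

Condition \eqref{A1} holds for bounded couplings, for $\Phi[\mu]=k*\mu$ with $0\le k\in L^q$, and for $\Phi[\mu](x)=f(\mu(x))$ with $f\ge0$ nondecreasing and of polynomial growth. Thus (a) covers continuous positive definite kernels, periodic Riesz and Coulomb kernels, and local couplings, including those with flat parts.

In the rest of this section and in Section \ref{sec:mfg}, $F[t,\cdot]$ and $G$ are admissible with the same $q$ and $K$. We use a weak notion of solution that allows mixed strategies and singular measures.

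\begin{defn}\label{def:eq}
An \emph{equilibrium} with viscosity $\e\in[0,1]$ is a pair $(u,X)$ with the following properties.
\begin{enumerate}[(i)]
\item $X_t=X_0+\int_0^ta_s\de s+\sqrt{2\e}B_t$, where $B$ is a Brownian motion on some filtered probability space, $X_0$ has law $m_0$, and $a$ is progressively measurable with $\E\int_0^T|a_t|^2\de t<\infty$. If $m(t)$ is the law of $X_t$ on $\T^d$, then $f(t,\cdot)=F[t,m(t)]$ is defined for a.e.\ $t$, $f$ is Borel, $g=G[m(T)]$ is defined, and
\[
\Pi:=\int_0^T\langle f(t),m(t)\rangle\de t+\langle g,m(T)\rangle<\infty .
\]
\item $u\in L^2(0,T;H^1(\T^d))$ is a subsolution, with an initial value $u(0)\in L^1(\T^d)$ such that $u(0)\ge-K$. That is, for all smooth $\varphi\ge0$ on $\overline{Q}_T$,
\begin{equation}\label{sub}
\langle u(0),\varphi(0)\rangle+\iint_{Q_T}\big[u(\partial_t\varphi-\e\Delta\varphi)+H(x,Du)\varphi\big]\le\iint_{Q_T}f\varphi+\langle g,\varphi(T)\rangle .
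\end{equation}
\item $\E\int_0^TL(X_t,a_t)\de t+\Pi\le\langle u(0),m_0\rangle$.
\end{enumerate}
\end{defn}
By approximation, \eqref{sub} extends to nonnegative $\varphi\in H^1(0,T;C^2(\T^d))$. Uniqueness of equilibria will always refer to the law of the path $X$.

\begin{rem}\label{rem:ex}
Suppose that $F:[0,T]\times\Pb(\T^d)\to C(\T^d)$ and $G:\Pb(\T^d)\to C(\T^d)$ are continuous. By \cite{La}, for every $\e\ge0$ there is a process as in (i) that minimizes the expected cost for the functions $f,g$ generated by its own law. Every such process, together with the value function $u$, is an equilibrium. Indeed, (iii) expresses optimality. To get \eqref{sub}, approximate $f$ and $g$ uniformly by smooth functions. The value functions converge uniformly, their gradients are bounded in $L^2(Q_T)$, and $H$ is convex in $p$.

For local couplings of power growth, the weak solutions of \cite{CGPT} and \cite[Theorem 3.2]{TZ} are defined by the subsolution inequality, the Fokker--Planck equation and an energy identity. They can be chosen bounded below uniformly in $\e$ \cite[Proposition 3.3]{TZ}, and the superposition principle \cite{Tr} then supplies the process $X$.
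\end{rem}

Until the end of Section \ref{sec:mfg}, constants depend only on $d,T,H,q,K$ and $\|m_0\|_\infty$, unless we say otherwise.

\begin{lem}\label{apriori}
Every equilibrium satisfies $\|u(0)\|_{L^q}+\Pi+\E\int_0^T|a_t|^2\de t\le C$.
\end{lem}
\begin{proof}
Take $\varphi(t)=P_{\e t}\psi$ in \eqref{sub}, with $\psi\ge0$ smooth. Since $H\ge-C$ and $u(0)\ge-K$, duality and \eqref{A1} give
\[
\|u(0)\|_{L^q}\le C\big(1+\|f\|_{L^q(Q_T)}+\|g\|_{L^q}\big)\le C(1+\Pi)^{1/q}.
\]
By (iii), $c\,\E\int_0^T|a_t|^2\de t+\Pi\le C(1+\Pi)^{1/q}$. The claim follows because $q>1$ and $\Pi<\infty$.
\end{proof}

\section{Estimates for stochastic flows}\label{sec:flows}
This section does not use the game. On one probability space, consider two processes with the same initial point,
\[
X^j_t=X_0+\int_0^ta^j_s\de s+\sqrt{2\e_j}B^j_t,\qquad 0\le\e_j\le\e,\quad j=1,2,
\]
where the $a^j$ are square integrable. The joint law of the two Brownian motions is arbitrary. Write $X^1-X^2=z+n$, where $z_t=\int_0^t(a^1_s-a^2_s)\de s$, and set $n^*=\sup_{t\le T}|n_t|$. Doob's inequality gives
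\begin{equation}\label{doob}
\PP(n^*>r)\le C\e/r^2 .
\end{equation}
Given a Borel vector field $b$ on $Q_T$, define the random quantity
\[
\mathcal E(t,s)=\sum_{j=1}^2\int_{\R^d}|a^j_t-b(t,X^j_t+h)|^2\,\eta_s(h)\de h .
\]
Average the inequality $|a^1_t-a^2_t|^2\le2\sum_j|a^j_t-b(t,y)|^2$ over the ball $|y-X^1_t|\le\sqrt s$. Since $\eta_s(h)\ge cs^{-d/2}$ for $|h|\le4\sqrt s$, we obtain
\begin{equation}\label{overlap}
|\dot z_t|^2\le C\,\mathcal E(t,s)\qquad\text{whenever }|X^1_t-X^2_t|\le3\sqrt s .
\end{equation}

\begin{lem}\label{cross}
Let $\tau\in[0,T)$, $r>0$, $N\in\mathbb N$, $N\ge1$, and $r_k=2^kr$. Assume that
\[
\E\int_\tau^T\mathcal E(t,r_k^2)\de t\le Mr_k^2\qquad\text{for }k=0,\dots,N-1 .
\]
Then
\[
\PP\Big(|z_\tau|\le r,\ n^*\le r,\ \max_{[\tau,T]}|z|\ge r_N\Big)\le \frac{CM}N .
\]
\end{lem}
\begin{proof}
On this event, let $t_k$ be the first time in $[\tau,T]$ at which $|z|=r_k$. On $[t_k,t_{k+1}]$ we have $|X^1-X^2|\le2r_k+r\le3r_k$. By the Cauchy--Schwarz inequality and \eqref{overlap},
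\[
r_k^2\le(t_{k+1}-t_k)\int_{t_k}^{t_{k+1}}|\dot z_t|^2\de t\le C(t_{k+1}-t_k)\int_\tau^T\mathcal E(t,r_k^2)\de t .
\]
The $N$ numbers $t_{k+1}-t_k$ have sum at most $T$. Hence
\[
\frac{N^2}T\le\sum_{k<N}\frac1{t_{k+1}-t_k}\le C\sum_{k<N}r_k^{-2}\int_\tau^T\mathcal E(t,r_k^2)\de t .
\]
The right-hand side has expectation at most $CMN$, and Markov's inequality concludes the proof.
\end{proof}

\subsection{Application to MFGs}
We will take for $X^1,X^2$ two equilibria, and $b=-D_pH(x,Du_1)$. Any two equilibria can be realized with the same initial point, for instance as conditionally independent given $X_0$. The hypothesis of Lemma \ref{cross} involves the law of each process separately, and one scale at a time. This is the kind of information that monotonicity provides.

\section{Coupling-independent estimates for MFGs}\label{sec:mfg}
Let $(u_j,X^j)$, $j=1,2$, be equilibria with viscosities $\e_j\le\e\le1$. They may coincide. Denote the corresponding objects by $a^j,m_j,f_j,g_j$, and fix Borel representatives of $Du_j$ and $b_j=-D_pH(x,Du_j)$.

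Let $\sigma:[0,T]\to(0,\infty)$ be Lipschitz, and let $Z$ be an independent standard Gaussian vector. Then $Y^j_t=X^j_t+\sqrt{2\sigma(t)}Z$ has density $\varphi_j(t)=P_{\sigma(t)}m_j(t)$. Set
\[
e_{ij}(t)=\E|a^j_t-b_i(t,Y^j_t)|^2,\qquad \Gamma_{ij}(t)=\int_{\T^d}Du_i\cdot D\varphi_j\de x .
\]
Both are integrable in time, since $\varphi_j$ and $D\varphi_j$ are bounded.

\begin{prop}\label{doubling}
With sums taken over $(i,j)\in\{(1,2),(2,1)\}$, we have
\begin{multline}\label{LL}
\frac1{2\Theta}\sum\int_0^Te_{ij}\de t\le\langle u_1(0)+u_2(0),m_0-P_{\sigma(0)}m_0\rangle+C\max\sigma\\
+\sum\int_0^T(\sigma'+\e_j-\e_i)\Gamma_{ij}\de t .
\end{multline}
Moreover,
\begin{equation}\label{Gamma}
|\Gamma_{ij}|\le C\sqrt{e_{ij}/\sigma}+C\big(1+\E|a^j_t|\big).
\end{equation}
\end{prop}
\begin{proof}
Let $\bar\eta_s$ be the heat kernel of $\T^d$, so that $\varphi_j(t,y)=\E\,\bar\eta_{\sigma(t)}(y-X^j_t)$. By It\^o's formula, $\varphi_j\in H^1(0,T;C^2(\T^d))$ and
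\begin{equation}\label{phi}
\partial_t\varphi_j=(\sigma'+\e_j)\Delta\varphi_j-\dive J_j,\qquad J_j(t,y)=\E\big[a^j_t\,\bar\eta_{\sigma(t)}(y-X^j_t)\big].
\end{equation}
Using $\varphi_j$ in the inequality \eqref{sub} for $u_i$, we get
\begin{multline*}
\langle u_i(0),P_{\sigma(0)}m_0\rangle+\E\int_0^T\big[a^j_t\cdot Du_i(t,Y^j_t)+H(Y^j_t,Du_i(t,Y^j_t))\big]\de t\\
\le\int_0^T\big[(\sigma'+\e_j-\e_i)\Gamma_{ij}+\langle f_i,\varphi_j\rangle\big]\de t+\langle g_i,\varphi_j(T)\rangle .
\end{multline*}
Since $Z$ is centered, \eqref{L1} gives $\E L(Y^j_t,a^j_t)\le\E L(X^j_t,a^j_t)+C\sigma(t)(1+\E|a^j_t|^2)$. Property (iii) and Lemma \ref{apriori} then yield
\[
\E\int_0^TL(Y^j_t,a^j_t)\de t\le\langle u_j(0),m_0\rangle-\int_0^T\langle f_j,m_j\rangle\de t-\langle g_j,m_j(T)\rangle+C\max\sigma .
\]
Add the last two displays, apply \eqref{L2}, and sum over $(i,j)$. The terms containing $f_1,f_2$ and $g_1,g_2$ form the left-hand side of \eqref{A2}. By Lemma \ref{apriori} they contribute at most $C\max\sigma$. This proves \eqref{LL}.

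Next, $D\eta_s(h)=-h\,\eta_s(h)/2s$, and $Z$ is independent of $(X^j,a^j)$. Therefore
\[
\Gamma_{ij}=-\frac1{\sqrt{2\sigma}}\,\E\big[\big(Du_i(t,Y^j_t)-\pi(X^j_t,a^j_t)\big)\cdot Z\big].
\]
Since $Du_i(t,y)=\pi(y,b_i(t,y))$, the bounds \eqref{L1} on $\pi$ give \eqref{Gamma}.
\end{proof}

From now on $\mathcal E$ is the quantity of Section \ref{sec:flows} with $b=b_1$. Thus $\E\,\mathcal E(t,\sigma(t))=e_{11}(t)+e_{12}(t)$.

\begin{cor}\label{scale}
Let $m_0\in W^{2,\infty}(\T^d)$. For every $r>0$ with $r^2\ge\e$,
\[
\E\int_0^T\mathcal E(t,r^2)\de t\le Cr^2,
\]
where $C$ depends also on $\|\Delta m_0\|_\infty$.
\end{cor}
\begin{proof}
Take $\sigma\equiv r^2$. We have $\|m_0-P_{r^2}m_0\|_\infty\le r^2\|\Delta m_0\|_\infty$, so the first term on the right of \eqref{LL} is at most $Cr^2$. By \eqref{Gamma},
\[
\e|\Gamma_{ij}|\le\frac{e_{ij}}{4\Theta}+C\frac{\e^2}{r^2}+C\e\big(1+\E|a^j_t|\big).
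\]
Hence $\int_0^Te_{12}\de t\le Cr^2$. Taking both equilibria equal to the first one gives the same bound for $e_{11}$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Assume \eqref{H}, let $F$ and $G$ be admissible, and let $m_0\in W^{2,\infty}(\T^d)$. Then the first-order game has at most one equilibrium $X$, and the path $X$ is a Borel function of $X_0$.

Let $X$ be such an equilibrium, and let $X^\e$ be an equilibrium with viscosity $\e\in(0,\frac12]$, realized in any way such that $X^\e_0=X_0$. Then
\begin{equation}\label{tail}
\PP\Big(\sup_{t\le T}|X^\e_t-X_t|>R\sqrt\e\Big)\le\frac C{\log R}\qquad\text{for all }R\ge2,
\end{equation}
and, for all $t\in[0,T]$,
\begin{equation}\label{wass}
W_1(m_\e(t),m(t))\le\frac C{|\log\e|},\qquad W_2(m_\e(t),m(t))\le\frac C{|\log\e|^{1/2}} .
\end{equation}
The constant depends only on $d,T,H,q,K$ and $\|m_0\|_{W^{2,\infty}}$.
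\end{thm}

\begin{rem}
The regularity of $m_0$ is used only for the first term on the right of \eqref{LL}. If instead $\Delta u_j(0)\le C$, then $\Delta u_j(0)$ is a measure of total variation at most $2C$. That term is then at most $4C\|m_0\|_\infty\sigma(0)$. For couplings bounded in $W^{2,\infty}$, the value functions are uniformly semiconcave \cite[Lemma 4.1]{CG}. So for the monotone couplings of \cite{CG}, Theorem \ref{main} holds for every $m_0\in L^\infty$.
\end{rem}

\begin{rem}
If $F$ and $G$ are continuous as in Remark \ref{rem:ex}, then \eqref{wass} implies that the running and terminal costs converge uniformly. Hence the whole family of value functions $u_\e$ converges uniformly as well.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Combine Corollary \ref{scale}, Lemma \ref{cross} with $\tau=0$, and \eqref{doob}. For any two equilibria with the same initial point and viscosities at most $\e$, we obtain
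\begin{equation}\label{two}
\PP\Big(\sup_{t\le T}|X^1_t-X^2_t|>2^{N+1}r\Big)\le\frac CN+\frac{C\e}{r^2}\qquad(N\ge1,\ r>0,\ r^2\ge\e).
\end{equation}

\step{1}{Uniqueness}
Take $\e=0$. Letting $r\to0$ and then $N\to\infty$ gives $X^1=X^2$ almost surely. In particular, two copies of $X$ that are conditionally independent given $X_0$ coincide. So the conditional law of $X$ given $X_0$ is almost surely a Dirac mass.

\step{2}{The rates}
For \eqref{tail} we may assume $R\ge16$. Take $r=\sqrt{R\e}$ and the largest $N$ with $2^{N+1}\le\sqrt R$. The right-hand side of \eqref{two} is then at most $C/\log R+C/R$.

For \eqref{wass} we may assume $\e\le1/16$. Since $\T^d$ has finite diameter, the choice $R=\e^{-1/4}$ gives $W_1\le\e^{1/4}+C/|\log\e|$. The bound for $W_2$ follows from $W_2^2\le\sqrt d\,W_1$.
\end{proof}

For the quadratic Hamiltonian, we can remove the regularity of $m_0$ by letting $\sigma$ grow in time. The error is then an entropy difference, as in the regularization of curves by the heat flow in \cite{BM}.

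\begin{thm}\label{rough}
Let $H=|p|^2/2$, let $F$ and $G$ be admissible, and let $m_0\in L^\infty(\T^d)$. Then the first-order game has at most one equilibrium $X$, and $X$ is a Borel function of $X_0$. If $X$ exists and $X^\e$ are viscous equilibria with $X^\e_0=X_0$, then $\sup_{t\le T}|X^\e_t-X_t|\to0$ in probability as $\e\to0$.
\end{thm}
\begin{proof}
Consider two equilibria as above, and parameters
\[
0<\tau<\min\{1,T\},\qquad0<s\le1,\qquad0<\sigma_0\le s\tau,\qquad2\e\le\sigma_0 .
\]
Set $\sigma(t)=\sigma_0+s\min\{t,\tau\}$. Here $\Theta=1$ and $b_i=-Du_i$.

\step{1}{An entropy estimate}
Let $S(\varphi)=\int\varphi\log\varphi$ and $I_j=\int|D\varphi_j|^2/\varphi_j$. For $t<\tau$, equation \eqref{phi} gives
\[
\Gamma_{ij}+\frac{\mathrm d}{\mathrm dt}S(\varphi_j)=-(s+\e_j)I_j+\E\big[(a^j_t-b_i(t,Y^j_t))\cdot D\log\varphi_j(t,Y^j_t)\big]\le\frac{e_{ij}}{4s}.
\]
We have $S(\varphi_j(0))\le S(m_0)$. By Lemma \ref{apriori}, $W_2(\varphi_j(\tau),m_0)\le C_1\sqrt\tau$. Define
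\[
\omega(\tau)=\sup\big\{S(m_0)-S(\mu):W_2(\mu,m_0)\le C_1\sqrt\tau\big\}\ge0 .
\]
The entropy is lower semicontinuous, so $\omega(\tau)\to0$ as $\tau\to0$. Since $0\le s+\e_j-\e_i\le3s/2$, we get
\[
\int_0^\tau(\sigma'+\e_j-\e_i)\Gamma_{ij}\de t\le\frac38\int_0^\tau e_{ij}\de t+\frac32s\,\omega(\tau).
\]
On $(\tau,T)$ we have $\sigma'=0$, and \eqref{Gamma} bounds the corresponding integral by $\frac38\int_\tau^Te_{ij}\de t+Cs\tau$. Insert these bounds in \eqref{LL}, for the given pair and for the first equilibrium paired with itself. With $q'$ the conjugate exponent of $q$, this gives
\begin{equation}\label{kappa}
\E\int_0^T\mathcal E(t,\sigma(t))\de t\le Cs\kappa,\qquad\kappa:=\omega(\tau)+\tau+s^{-1}\|m_0-P_{\sigma_0}m_0\|_{L^{q'}} .
\end{equation}

\step{2}{The initial layer}
Suppose that $n^*\le\sqrt{\sigma_0}$, and that $|z_t|$ first reaches $\sqrt{\sigma(t)}$ at a time $t_1\in(0,\tau]$. By \eqref{overlap},
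\[
st_1\le|z_{t_1}|^2\le t_1\int_0^{t_1}|\dot z_t|^2\de t\le Ct_1\int_0^T\mathcal E(t,\sigma(t))\de t .
\]
By \eqref{kappa}, this event has probability at most $C\kappa$.

\step{3}{Conclusion}
Let $N=\lceil1/\tau\rceil$, assume $s\le4^{-N}$, and set $r^2=\sigma_0+s\tau$. For $k<N$ define $s_k$ by $\sigma_0+s_k\tau=4^kr^2$, so that $s\le s_k\le1$. Estimate \eqref{kappa} with $s_k$ in place of $s$ gives the hypothesis of Lemma \ref{cross} with $M=C\kappa/\tau$. Together with Step 2 and \eqref{doob}, this yields
\[
\PP\Big(\sup_{t\le T}|X^1_t-X^2_t|>2^{N+2}\sqrt s\Big)\le C\kappa+C\e/\sigma_0 .
\]
Choose $\tau$, $s$, $\sigma_0$ and $\e$ small, in this order. Both the threshold and the probability become arbitrarily small, which proves convergence. The case $\e=0$ gives the remaining assertions, as in Theorem \ref{main}.
\end{proof}

\section{Optimality of the rate}

\begin{thm}\label{sharp}
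Let $d\ge2$, $T=3$, $H=|p|^2/2$ and $G=0$. There are a density $m_0\in C^\infty(\T^d)$ and a continuous map $F:[0,3]\times\Pb(\T^d)\to C(\T^d)$ with the following properties. Each $F[t,\cdot]$ is monotone and translation-invariant, the range of $F$ is bounded in $C^{1,\alpha}(\T^d)$ for every $\alpha<1$, and the solutions of \eqref{mfg} satisfy
\[
\limsup_{\e\to0}\,|\log\e|\;W_2^2(m_\e(3),m(3))>0 .
\]
The same then holds with $W_1$ in place of $W_2^2$.
\end{thm}

We cut a piece of mass about $1/N$ into squares of side about $2^{-N}$ and then reassemble it. A displacement at the smallest scale decides where the piece ends up. The viscous game with $\e=2^{-N}$ cannot detect this displacement. Self-similar constructions of this kind are standard for linear transport; see \cite{De,ACM}. The additional task here is to generate the motion by a monotone translation-invariant coupling. This is why different portions of the mass cross a given scale at different times.

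\begin{proof}
It suffices to treat $d=2$, since the data can be taken independent of the other variables. For a $C^1$ function $w$ we write $\mathcal V[w]=-\partial_tw+\frac12|Dw|^2$. We also set $\delta_h^2\phi=\phi(\cdot+h)+\phi(\cdot-h)-2\phi$.

\step{1}{Two elementary moves}
Let $\mathsf R=[\frac15,\frac25]$ and $\mathsf B=[\frac35,\frac45]$. We call $\mathsf R^2$ and $\mathsf B^2$ the \emph{red} and \emph{blue parts} of the unit square, and define the parts of any other square by homothety. For $J=[y_-,y_+]\in\{\mathsf R,\mathsf B\}$, let $y_J$ be its midpoint and $J'=\frac12J\cup\frac12(1+J)$. The sets $\mathsf R'$ and $\mathsf B'$ are disjoint.

Fix a smooth $\gamma:[0,\frac12]\to[0,1]$ that is positive for $t>0$, equal to $e^{-1/t}$ near $0$, and equal to $1$ near $\frac12$. Fix $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac1{20},\frac{19}{20}]$. Let $\Psi_J\in C^\infty(\R)$ satisfy $\Psi_J'=-\frac{y_-}2$ on $(-\infty,-\frac{y_-}2]$ and $\Psi_J'=\frac{1-y_+}2$ on $[\frac{1-y_+}2,\infty)$. Set
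\[
U_J(t,y)=-\dot\gamma(t)\,\gamma(t)\,\Psi_J\Big(\frac{y-y_J}{\gamma(t)}\Big)\chi(y).
\]
The velocity $-\partial_yU_J$ translates the two halves of $J$ by $-\gamma(t)\frac{y_-}2$ and $\gamma(t)\frac{1-y_+}2$. It therefore carries $J$ onto $J'$.

Choose $\chi_J,\chi_{J'}\in C^\infty_c(0,1)$ equal to $1$ near $J$ and $J'$ respectively, with $\chi_{\mathsf R}\chi_{\mathsf B}=\chi_{\mathsf R'}\chi_{\mathsf B'}=0$. Define
\[
w(t,x)=\begin{cases}\sum_JU_J(t,x_1)\chi_J(x_2),&0\le t\le\frac12,\\[2pt]\sum_JU_J(t-\frac12,x_2)\chi_{J'}(x_1),&\frac12\le t\le1.\end{cases}
\]
Along integral curves of $-Dw$, each coloured part of the unit square splits into four pieces. These move by translations, without overlapping, onto the parts of the same colour of the four quarters. Let $A(t)$ be the union of the moving rectangles. On each of them $w$ and $v:=\mathcal V[w]$ are affine in $x$.

The function $\Psi_J(y)-y\Psi_J'(y)$ is locally constant outside a compact set. Direct differentiation therefore gives, in either half of the time interval and for $0\le j\le3$,
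\[
|D^jw|\le C|\dot\gamma|\,\gamma^{-(j-1)_+},\qquad|D^j\partial_tw|\le C\big(|\ddot\gamma|+\dot\gamma^2/\gamma\big)\gamma^{-(j-1)_+}.
\]
For every $\alpha<1$ we have $|\dot\gamma|+|\ddot\gamma|+\dot\gamma^2/\gamma\le C_\alpha\gamma^\alpha$. So $w$, extended by zero, is $C^1$. Also $|v|+|Dv|\le C_\alpha\gamma^\alpha$ and $|D^2v|\le C_\alpha\gamma^{\alpha-1}$. By interpolation, $v(t)$ is bounded in $C^{1,\alpha}$.

On $A(t)$, the function $\delta_h^2v$ vanishes except within distance $|h|$ of the sides of the rectangles. Using $\alpha=\frac12$, we obtain
\begin{equation}\label{block}
\int_{A(t)}|\delta_h^2v(t,x)|\de x\le C|h|^{5/2}.
\end{equation}

The second move is $\tilde w(t,x)=-\lambda(t)(x_1+x_2)\chi(x_1)\chi(x_2)$, where $0\le\lambda\in C_c^\infty(0,1)$ and $\int\lambda=\frac25$. It translates the red part onto the blue part. It also satisfies \eqref{block}, with $A(t)$ the moving square.

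To \emph{perform} a move in a square $Q=x_Q+[0,\ell_Q]^2$ during an interval $I$ means to use the function
\[
\frac{\ell_Q^2}{|I|}\,w\Big(\frac{t-\min I}{|I|},\frac{x-x_Q}{\ell_Q}\Big),
\]
or its analogue with $\tilde w$. Applying $\mathcal V$ gives $V_Q=\ell_Q^2|I|^{-2}v$, evaluated at the same arguments.

\step{2}{The schedule}
Let $Q_0$ be the square of side $\ell\le\frac1{100}$ centered at $(\frac14,\frac14)$. The number $\ell$ is fixed in Step 4, and until then constants do not depend on it. Dyadic subsquares of $Q_0$ of generation $n$ have side $2^{-n}\ell$. Let $S_k$ be the square of generation $k$ corresponding to $[\frac12+2^{-k},\frac12+2^{1-k}]^2$, and let $N_k=4^k$.

Let $\mathcal K=\{k_1,k_2,\dots\}$, where $k_1=4$ and $k_{j+1}=2^{k_j}$. The intervals $[k^2,N_k)$, $k\in\mathcal K$, are disjoint. Let $\mathcal T$ consist of the dyadic squares that contain some $S_k$, together with those that are contained in some $S_k$ and have generation less than $N_k$. Here and below $k\in\mathcal K$.

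To each $Q\in\mathcal T$ of generation $n$ we assign an interval $I_Q\subset[0,1]$. Number the $N_k$ subsquares of $S_k$ of generation $2k$ by $i=0,\dots,N_k-1$.
\begin{itemize}
\item If $Q$ lies in the $i$-th of these and $k^2\le n<N_k$, set $I_Q=\frac12+\frac1{4N_k}[i+n,i+n+1]$.
\item For all other $Q\in\mathcal T$, set $I_Q=[\frac12-\frac1{2(n+1)},\frac12-\frac1{2(n+2)}]$.
\end{itemize}
The interval of a square precedes those of its children. We claim that, for all $n$ and $t$,
\begin{equation}\label{schedule}
|I_Q|^{-1}\le C\,4^{\sqrt n}\quad\text{if $Q$ has generation $n$},\qquad\sum_{\substack{Q\text{ of generation }n\\ t\in I_Q}}\frac{|Q|}{|I_Q|^2}\le C\ell^2 .
\end{equation}
The first bound is immediate. In the sum, squares of the first kind come from one value of $k$ and at most two values of $i$. They contribute at most $2\ell^2N_k^{-2}(4N_k)^2$. Among squares of the second kind, at most one in each generation strictly contains some $S_k$. So their total area is at most $\ell^2(4^{-n}+\sum_{k>\sqrt n}4^{-k})$, while $|I_Q|^{-2}\le C(n+1)^4$. This proves \eqref{schedule}.

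Given $\xi\in\{0,1\}^{\mathcal K}$, define $u^*$ on $[0,3]\times\T^2$ as follows.
\begin{itemize}
\item On $[0,1]$, perform $w$ in each $Q\in\mathcal T$ during $I_Q$.
\item During $[1,2]$, for each $k$ with $\xi_k=1$, perform $\tilde w$ in all subsquares of $S_k$ of generation $N_k$.
\item On $[2,3]$, set $u^*(t)=-u^*(3-t)$. This reverses the splittings, and $\mathcal V[u^*](t)=\mathcal V[u^*](3-t)$.
\end{itemize}
Simultaneous moves take place in non-overlapping squares. By the first bound in \eqref{schedule}, the series defining $u^*$ converges in $C^1$. The function $V^*=\mathcal V[u^*]$ is the sum of the $V_Q$. It is continuous, bounded in $L^\infty_tC^{1,\alpha}_x$ for every $\alpha<1$ uniformly in $\xi$, and $|V^*|\le C\ell^2$.

Let $0\le\rho\le1$ be smooth, supported in the red part of $Q_0$, and equal to $1$ on the concentric square of half the side. Transport $\rho$ by the motions just described, and call the result $m^*(t)$. Almost every point undergoes finitely many moves, along an integral curve of $-Du^*$. The pieces are translated without overlapping, so $m^*\le1$. While a move is performed in $Q$, all the mass in $Q$ lies on its moving rectangles.

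At time $1$ the square $S_k$ contains the mass $\mu_k=\ell^2/(25N_k)$. At time $3$ this mass lies in the blue part of $Q_0$ if $\xi_k=1$. All the remaining mass is back in the red part.

\step{3}{Second differences}
Symmetrize by setting $u^\flat(t,x)=u^*(t,x)+u^*(t,-x)$, and define $V^\flat$ and $m^\flat$ in the same way. Consider a move performed at time $t$ in a square $Q$, during an interval $I$.

If $|h|\le c\,\ell_Q$, then $\delta_h^2V_Q$ is supported in $Q$, and we use \eqref{block}. Otherwise we use $\int|\delta_h^2V_Q|\,m^\flat\le4\|V_Q\|_{L^1}$. In both cases,
\[
\int|\delta_h^2V_Q|\,m^\flat(t)\de x\le C|h|^2\,\frac{|Q|}{|I|^2}\,\min\Big\{\Big(\frac{|h|}{\ell_Q}\Big)^{1/2},\Big(\frac{\ell_Q}{|h|}\Big)^2\Big\}.
\]
We sum first within each generation, using \eqref{schedule}; for $t\in[1,2]$ we use $|I|=1$ instead. The sum over generations is then bounded by two geometric series. Hence
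\begin{equation}\label{second}
\int|\delta_h^2V^\flat(t)|\,m^\flat(t)\de x\le C\ell^2|h|^2\qquad\text{for all }t,h .
\end{equation}

\step{4}{The coupling}
In this step $h\in[-\frac12,\frac12]^2$. Let $\psi$ be smooth, even and supported in $\{|x|\le\frac1{10}\}$, with $\psi(h)\le\psi(0)-c|h|^2$. Set
\[
u^\sharp=(3-t)\psi,\qquad V^\sharp=\mathcal V[u^\sharp]=\psi+\tfrac12(3-t)^2|D\psi|^2 .
\]
After multiplying $\psi$ by a small constant, we have $V^\sharp(t,h)\le V^\sharp(t,0)-c_0|h|^2$ for some $c_0>0$. Moreover $|\delta_h^2V^\sharp(t,x)-\delta_h^2V^\sharp(t,0)|\le C|x||h|^2$. So there is $r_0\in(0,\frac1{10})$ such that
\[
\delta_h^2V^\sharp(t,x)\le-c_0|h|^2\qquad\text{for }|x|\le r_0 .
\]
Let $m^\sharp(t)$ be the transport by $-Du^\sharp$ of a smooth even density of mass $1-\int m^\flat\ge\frac12$. We choose its support so close to the fixed point $0$ that it stays in $\{|x|\le r_0\}$. Define
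\[
u=u^\sharp+u^\flat,\qquad m=m^\sharp+m^\flat,\qquad V=\mathcal V[u]=V^\sharp+V^\flat .
\]
Then $u(3)=0$, and $m_0=m(0)$ is smooth and independent of $\xi$.

The mass of $m^\flat$ is at most $\ell^2$, so $\int|\delta_h^2V^\sharp|\,m^\flat\le C\ell^2|h|^2$. The integral $\int|\delta_h^2V^\flat|\,m^\sharp$ vanishes for $|h|\le\frac1{10}$ and is always at most $C\ell^2$. Combine these facts with \eqref{second} and fix $\ell$ small. Since $V$ and $m$ are even, we obtain
\begin{equation}\label{anchor}
\langle V(t,\cdot+h)-V(t),m(t)\rangle=\tfrac12\langle\delta_h^2V(t),m(t)\rangle\le-\tfrac{c_0}8|h|^2 .
\end{equation}

Fix $\varkappa>0$ such that $\varkappa\|DV(t)\|_{L^2}^2\le c_0/4$ for all $t$ and $\xi$. The set $\mathcal C_t=\{V(t)*\nu:\nu\in\Pb(\T^2)\}$ is compact and convex in $C(\T^2)$. Let $F[t,\mu]$ be the unique maximizer over $\mathcal C_t$ of
\[
\phi\mapsto\langle\phi,\mu\rangle-\tfrac\varkappa2\|\phi\|_{L^2}^2 .
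\]
It is characterized by
\begin{equation}\label{VI}
\big\langle\phi-F[t,\mu],\ \mu-\varkappa F[t,\mu]\big\rangle\le0\qquad\text{for all }\phi\in\mathcal C_t .
\end{equation}
By compactness and uniqueness of the maximizer, $F$ is continuous and translation-invariant. Its range is bounded in each $C^{1,\alpha}$.

Let $V'$ and $F'$ correspond to another sequence $\xi'$. Each element of $\mathcal C'_t$ is within $\|V-V'\|_\infty$ of $\mathcal C_t$, and conversely. Adding the two inequalities \eqref{VI} therefore gives
\begin{equation}\label{almost}
\langle F[t,\mu]-F'[t,\nu],\mu-\nu\rangle\ge-C\|V-V'\|_\infty .
\end{equation}
Taking $\xi'=\xi$ shows that $F$ is monotone.

Finally, for $\phi=V(t,\cdot+h)$, the bound \eqref{anchor} gives
\[
\langle\phi-V(t),m(t)-\varkappa V(t)\rangle=\langle\phi-V(t),m(t)\rangle+\tfrac\varkappa2\|\phi-V(t)\|_{L^2}^2\le0 .
\]
The left-hand side is affine in $\phi$, so it is nonpositive on all of $\mathcal C_t$. Thus $F[t,m(t)]=V(t)$. The function $u$ is a $C^1$ solution of the Hamilton--Jacobi equation, and the mass moves along integral curves of $-Du$. After adding a constant to make $F$ nonnegative, and adjusting $u$ accordingly, we have a first-order equilibrium. By Theorem \ref{main} it is the only one.

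\step{5}{The choice of $\xi$}
We now display the dependence on $\xi$. For $\e>0$ the viscous system has a solution $(u^\xi_\e,m^\xi_\e)$. By parabolic regularity $u_\e^\xi\in C^{1,2}$, and by monotonicity the solution is unique.

Let $\e_k=2^{-N_k}$. If $\xi_j=\xi'_j$ for all $j<k$, then $\|V-V'\|_\infty\le C4^{-N_k}=C\e_k^2$. The Lasry--Lions identity and \eqref{almost} give
\[
\frac12\iint_{Q_T}(m_\e^\xi+m_\e^{\xi'})|Du_\e^\xi-Du_\e^{\xi'}|^2=-\int_0^3\big\langle F[t,m_\e^\xi]-F'[t,m_\e^{\xi'}],m_\e^\xi-m_\e^{\xi'}\big\rangle\de t\le C\e_k^2 .
\]
By Girsanov's theorem, the relative entropy of the two path laws is at most $C\e_k^2/\e$. Pinsker's inequality yields
\begin{equation}\label{TV}
\|m^\xi_{\e_k}(3)-m^{\xi'}_{\e_k}(3)\|_{L^1}\le C\sqrt{\e_k}.
\end{equation}

Let $O$ be the open $\ell/10$-neighbourhood of the blue part of $Q_0$. Then $m^\xi(3)(O)=\sum_j\xi_j\mu_j$. The rest of the support of $m^\xi(3)$ is at distance at least $\ell/10$ from $O$. Hence every $\nu\in\Pb(\T^2)$ satisfies
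\begin{equation}\label{Wlow}
W_2^2(\nu,m^\xi(3))\ge(\ell/10)^2\,|\nu(O)-m^\xi(3)(O)| .
\end{equation}

We choose $\xi$ inductively. Given $\xi_j$ for $j<k$, complete this sequence by zeros to a sequence $\xi'$. Then choose $\xi_k\in\{0,1\}$ such that
\[
\Big|m^{\xi'}_{\e_k}(3)(O)-\sum_{j\le k}\xi_j\mu_j\Big|\ge\frac{\mu_k}2 .
\]
We have $\sum_{j>k}\mu_j\le\mu_k/3$. For the resulting sequence $\xi$, \eqref{TV} therefore gives
\[
|m^\xi_{\e_k}(3)(O)-m^\xi(3)(O)|\ge\frac{\mu_k}6-C\sqrt{\e_k}\ge\frac c{|\log\e_k|}
\]
for all large $k\in\mathcal K$. The theorem follows from \eqref{Wlow}.
\end{proof}

\section{Failure of selection without admissibility}
The coupling of Theorem \ref{sharp} is bounded in $C^{1,\alpha}$, and $m_\e$ converges because of translation invariance. An external potential of the same regularity can prevent convergence. The example rests on the Peano phenomenon, whose small noise limit was studied in \cite{BB}.

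\begin{thm}\label{nosel}
Let $\alpha\in(0,1)$, $d=1$, $T=3$, $H=p^2/2$, $G=0$ and $m_0\equiv1$. There is $F\in C([0,3];C^{1,\alpha}(\T))$, independent of $m$ and hence monotone, such that both $\delta_{1/4}$ and $\delta_{-1/4}$ are limit points of $m_\e(2)$ as $\e\to0$.
\end{thm}
\begin{proof}
Fix $\alpha'\in(\alpha,1)$ and set $\vartheta=\frac{2(1+\alpha')}{3+\alpha'}<1$. Choose $\beta\in(\alpha,1)$ with $\frac{1+\beta}2>\vartheta$.

\step{1}{A family of potentials}
Let $\phi$ be periodic, with $\phi'(x)=\operatorname{sgn}(\sin2\pi x)|\sin2\pi x|^{(1+\beta)/2}$. Choose $\lambda\in C_c^\infty(0,2)$ such that
\[
\lambda\ge0\text{ on }(0,1),\qquad\lambda(2-t)=-\lambda(t),\qquad\int_0^1\lambda\de t\ge\int_0^{1/2}\frac{\mathrm dx}{\phi'(x)} .
\]
Set $\bar u=\lambda(t)\phi(x)$ and $\bar V=-\partial_t\bar u+\frac12(\partial_x\bar u)^2$. Then $\bar V\in C([0,3];C^{1,\beta}(\T))$.

From every initial point, an integral curve of $-\partial_x\bar u$ reaches $0$ by time $1$. By time reversal, it can be continued so as to arrive at either of $\pm\frac14$ at time $2$. Along these curves
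\[
\int_0^2\big(\tfrac12\dot x^2+\bar V(t,x)\big)\de t=0,
\]
because $\bar u(0)=\bar u(2)=0$.

Let $\mathcal U$ be the closure in $C^{1,\alpha}(\T)$ of the smooth nonnegative functions that vanish at $\pm\frac14$. Fix a smooth $\zeta\ge0$ with $\zeta=0$ on $[0,2]$ and $\zeta=1$ on $[\frac52,3]$. We consider the couplings $F=\bar V+\zeta(t)U(x)$ with $U\in\mathcal U$.

\step{2}{A dense set of potentials that select $-\frac14$}
Let $U_0\in\mathcal U$ be smooth, let $\delta>0$, and set
\[
U=U_0+\delta\,|\sin\pi(x-\tfrac14)|^{1+\alpha'}\sin^2\pi(x+\tfrac14).
\]
These functions belong to $\mathcal U$ because $\alpha'>\alpha$, and they are dense in it. We claim that $m_\e(2)\to\delta_{-1/4}$ for each of them.

Use as an open-loop control the velocity of a curve from Step 1 that arrives at $-\frac14$ and then rests. The noise is centered, $\bar V$ is bounded in $C^{1,\beta}$, and $U(-\frac14+y)\le Cy^2$. Hence $u_\e(0,x)\le C\e^{(1+\beta)/2}$.

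On the other hand, by Jensen's inequality, $\tilde u=P_\e\bar u$ satisfies
\[
-\partial_t\tilde u-\e\partial_{xx}\tilde u+\tfrac12(\partial_x\tilde u)^2\le\bar V+C\e^{(1+\beta)/2}.
\]
By It\^o's formula, every control has expected cost at least $-C\e^{(1+\beta)/2}$ on $[0,2]$. Dynamic programming now gives
\begin{equation}\label{upper}
\langle u_\e(2),m_\e(2)\rangle\le C\e^{(1+\beta)/2}.
\end{equation}

The Cole--Hopf and Feynman--Kac formulas give
\[
e^{-u_\e(2,x)/2\e}=\E\exp\Big(-\frac1{2\e}\int_0^1\zeta(2+t)\,U(x+\sqrt{2\e}B_t)\de t\Big),
\]
so $u_\e(2)\ge0$. Let $x$ range over a compact subset $\Sigma$ of $(-\frac14,\frac34)$. Outside an event of probability $Ce^{-c/\e}$, the path stays in a region where $U(y)\ge c|y-\frac14|^{1+\alpha'}$.

Take $\lfloor1/(2\tau)\rfloor$ consecutive subintervals of $[\frac12,1]$ of length $\tau=\e^{1-\vartheta}$. This length satisfies $\tau(\e\tau)^{(1+\alpha')/2}=\e$. By Brownian scaling and the Markov property, each subinterval contributes a factor at most
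\[
\sup_{y\in\R}\E\exp\Big(-c\int_0^1|y+B_t|^{1+\alpha'}\de t\Big)<1 .
\]
Thus $u_\e(2)\ge c\,\e/\tau=c\,\e^\vartheta$ on $\Sigma$ for small $\e$. By \eqref{upper}, $m_\e(2)(\Sigma)\to0$, which proves the claim. By reflection, another dense subset of $\mathcal U$ selects $\delta_{1/4}$.

\step{3}{Conclusion}
For fixed $\e>0$, the Feynman--Kac formula shows that $m_\e(2)$ depends continuously on $U$. Hence, for each $j\ge1$ and each sign, the set
\[
\big\{U\in\mathcal U:\ W_1(m_\e(2),\delta_{\pm1/4})<1/j\ \text{ for some }\e\in(0,1/j)\big\}
\]
is open. It is dense by Step 2. By Baire's theorem these sets have a common element, and this element gives the required $F$.
\end{proof}

\end{document}
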